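# Strict best approximation in small balls and quasisymmetry of the duality map

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ricceri proved that, if $f$ is a $C^{1,1}$ map in a real Hilbert space and $f(0)\neq 0$, then every sufficiently small ball $B_r$ centred at $0$ has a boundary point $x^*$ such that
$$\|f(x^*)-x^*\|=\operatorname{dist}(f(x^*),B_r)\quad\text{and}\quad \|f(x)-x^*\|<\|f(x)-x\|\ \text{ for all } x\in B_r\setminus\{x^*\}.$$
We determine the Banach spaces in which this statement is true. They are the smooth spaces whose duality map is locally quasisymmetric on the unit sphere, and all of them are isomorphic to Hilbert spaces. For $1<p<\infty$, $p\ne2$, the statement holds in $\ell_p^2$ and fails in $\ell_p^3$. In a space which is not isomorphic to a Hilbert space, some affine contraction of rank one violates it for every $r<\|f(0)\|$. We also find the optimal range of radii, and show that it characterizes Hilbert spaces isometrically in dimension at least three.

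&nbsp;

Throughout, $X$ is a real Banach space of dimension at least $2$. We write $B_r$ and $S_r$ for the closed ball and the sphere of radius $r$ about $0$, and $S=S_1$. For $x\neq0$, $e\in S$ and $\rho>0$, put
$$\hat x=\frac{x}{\|x\|},\qquad J(x)=\{j\in X^*:\|j\|=1,\ j(x)=\|x\|\},\qquad U(e,\rho)=\{u\in S:\|u-e\|\le\rho\}.$$
An injective map $F$ between subsets of normed spaces is *quasisymmetric* ([13]) if there is a homeomorphism $\eta$ of $[0,+\infty[$ such that $\|u-v\|\le t\|z-v\|$ implies $\|F(u)-F(v)\|\le\eta(t)\|F(z)-F(v)\|$.

Given $f:B_r\to X$, we call $x^*\in S_r$ a *strict point of $f$ in $B_r$* if
$$\|f(x^*)-x^*\|=\operatorname{dist}(f(x^*),B_r)\tag{1}$$
and
$$\|f(x)-x^*\|<\|f(x)-x\|\quad\text{for all }x\in B_r\setminus\{x^*\}.\tag{2}$$
If some $x_0\in B_r$ solves $(1)$, then no point other than $x_0$ can be strict, as one sees by taking $x=x_0$ in $(2)$. In particular, there is at most one strict point. There is none if $f(0)=0$.

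By Theorem 7 of [12], in a Hilbert space every $C^{1,1}$ map with $f(0)\ne0$ has a strict point in all small balls. The proof rests on the inner product, but the statement involves only the norm. In which Banach spaces is it true? The following theorem answers this separately for each direction of $f(0)$.

**THEOREM 1.** - *For each $e\in S$, the following are equivalent:*

*$(i)$ every $C^\infty$ map $f:X\to X$ with $f(0)=e$, whose derivatives are bounded on bounded sets, has a strict point in $B_r$ for all sufficiently small $r>0$;*

*$(ii)$ there is $c>0$ such that, whenever $(1+L)r\le c$, every $L$-Lipschitz map $f:B_r\to X$ with $f(0)=e$ has a strict point in $B_r$;*

*$(iii)$ on some neighbourhood of $e$ in $S$, $J$ is single-valued and quasisymmetric;*

*$(iv)$ on some neighbourhood of $e$ in $S$, $J$ is single-valued and injective and satisfies, for some $\delta>0$,*
$$1-J(v)(z)\ge\delta\,\|z-v\|\,\|J(z)-J(v)\|\ ;\tag{3}$$

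*$(v)$ there is $\varepsilon\in\,]0,\frac12]$ such that $j(z)<j(u)$ whenever*
$$u\in U(e,\varepsilon),\quad z\in B_1\setminus\{u\},\quad v\in S,\quad \|v-u\|\le\varepsilon\|z-u\|,\quad j\in J(v).$$

PROOF. We will often use the elementary inequality
$$\|\hat x-\hat y\|\le\frac{2\|x-y\|}{\max\{\|x\|,\|y\|\}}.\tag{4}$$
For $\|j\|=1$, put $D_j(x)=\|x\|-j(x)$. This function is non-negative, convex and positively homogeneous. If $v,z\in S$, $j\in J(v)$ and $j'\in J(z)$, then
$$D_j(z)\le(j'-j)(z-v)\le\|j'-j\|\,\|z-v\|.\tag{5}$$
Clearly, $(ii)$ implies $(i)$. We prove $(i)\to(v)\to(ii)$ and $(v)\to(iii)\to(iv)\to(v)$.

$(i)\to(v)$. Put $r_n=8^{-n}$ and $\varepsilon_n=r_n^n$ for $n\ge1$. If $(v)$ fails, there are $u_n\in U(e,\varepsilon_n)$, $z_n\in B_1\setminus\{u_n\}$, $v_n\in S$ and $j_n\in J(v_n)$ with
$$\|v_n-u_n\|\le\varepsilon_n\|z_n-u_n\|,\qquad j_n(z_n)\ge j_n(u_n).$$
Let $h_n=(z_n-u_n)/8$. By the Hahn-Banach theorem, there is a linear operator $A_n$ on $X$ with $A_n(r_nh_n)=v_n-u_n$ and $\|A_n\|\le8\varepsilon_n/r_n$. Fix $e^*\in J(e)$ and a function $\chi\in C^\infty(\mathbf R)$ equal to $1$ on $[\frac12,1]$ and to $0$ outside $]\frac14,2[$. Define
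$$f(x)=x+e+\sum_{n=1}^\infty\chi\Big(\frac{e^*(x)}{r_n}\Big)\big(u_n-e+A_n(x-r_nu_n)\big).$$
On bounded sets, the $m$-th derivative of the $n$-th term is $O(r_n^{n-m-1})$. So $f$ is one of the maps considered in $(i)$.

The points $r_nu_n$ and $x_n=r_n(u_n+h_n)$ are distinct and lie in $B_r$. At both of them $e^*$ takes a value in $[r_n/2,r_n]$, so only the $n$-th term of the series is present, and
$$f(r_nu_n)=(r_n+1)u_n,\qquad f(x_n)=x_n+v_n.$$
Thus $r_nu_n$ solves $(1)$ in $B_{r_n}$. However,
$$\|f(x_n)-r_nu_n\|\ge j_n(v_n+r_nh_n)\ge1=\|f(x_n)-x_n\|.$$
Hence $f$ has no strict point in any $B_{r_n}$, against $(i)$.

$(v)\to(ii)$. Take $c=\varepsilon/4$. Since $\|f(x)-e\|\le Lr\le\frac18$, inequality $(4)$ shows that $x\mapsto r\widehat{f(x)}$ is a contraction of $B_r$. Write its fixed point as $x^*=ru$, with $u\in S$. Then $\|u-e\|\le2Lr\le\varepsilon$ and $f(x^*)=(r+t)u$ with $t\ge\frac12$. So $(1)$ holds.

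Let $x=rz$ with $z\in B_1\setminus\{u\}$, and put $p=f(x)-x^*$. Then $p\ne0$ and $\|p-tu\|\le Lr\|z-u\|$. By $(4)$, we have $\|\hat p-u\|\le\varepsilon\|z-u\|$. For $j\in J(p)$, condition $(v)$ gives
$$\|f(x)-x\|\ge j(p)+r\,(j(u)-j(z))>\|p\|,$$
which is $(2)$.

$(v)\to(iii)$. Put $\tau=\varepsilon/16$ and $U_i=U(e,2^{-i}\varepsilon)$ for $i=1,2,3$. The points of a segment with ends in $U_{i+1}$ have norm at least $\frac12$, and their radial projections onto $S$ lie in $U_i$.

Let $v\in U_1$, $j\in J(v)$, $z\in S\setminus\{v\}$ and $a=\|z-v\|$. If $u\in S$ and $\|u-v\|\le4\tau a$, then $u\in U(e,\varepsilon)$ and $\|z-u\|\ge a/2$. So $(v)$ gives $D_j(u)<D_j(z)$. By $(4)$ and homogeneity, it follows that
$$D_j(z)>0,\qquad\text{and}\qquad D_j(x)\le2D_j(z)\ \text{ for all }x\in X\text{ with }\|x-v\|\le2\tau\|z-v\|.\tag{6}$$
Consequently, if $u\in S$, $\|u-v\|\le\tau a$, $j'\in J(u)$ and $\|k\|\le\tau a$, then
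$$(j'-j)(k)\le D_j(u+k)-D_j(u)\le2D_j(z).$$
Fix any selection $u\mapsto j_u$ of $J$ on $S$, and write $d(v,z)=1-j_v(z)$. Taking the supremum over $k$ and using $(5)$, we obtain
$$\|j_u-j_v\|\le\frac{2\,d(v,z)}{\tau\|z-v\|}\le\frac2\tau\,\|j_z-j_v\|\tag{7}$$
whenever $v\in U_1$, $u,z\in S$, $z\ne v$ and $\|u-v\|\le\tau\|z-v\|$.

We next treat arbitrary ratios of distances. Let $u,v\in U_2$ and $z\in S\setminus\{v\}$, and suppose that $\|u-v\|\le ta$, where $t>0$ and $a=\|z-v\|$. Put $n=\lceil8t/\tau\rceil$, and let $u_i$ be the radial projection of $v+\frac in(u-v)$ for $0\le i\le n$. Then $u_i\in U_1$ and $\|u_{i+1}-u_i\|\le\tau a/2$. Put
$$M_i=\max\{\|j_{u_i}-j_v\|,\|j_{u_i}-j_z\|\}.$$
One of $v,z$ is at distance at least $a/2$ from $u_i$, so $(7)$ gives $\|j_{u_{i+1}}-j_{u_i}\|\le2M_i/\tau$. Hence $M_{i+1}\le(1+2/\tau)M_i$, and
$$\|j_u-j_v\|\le K(t)\|j_z-j_v\|,\qquad K(t)=(1+2/\tau)^{\lceil8t/\tau\rceil}.\tag{8}$$

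Given distinct $v,z\in U_2$, choose $u\in S$ with $\|u-v\|=\tau\|z-v\|$. Apply $(8)$ with $u$ and $z$ interchanged, and then $(7)$. With $\delta=\tau/(2K(1/\tau))$, this yields
$$d(v,z)\ge\delta\|z-v\|\,\|j_z-j_v\|\qquad(v,z\in U_2).\tag{9}$$

It remains to improve $(8)$ for small $t$. Let $v,z\in U_3$ be distinct, so that $a=\|z-v\|<1$. For $s\in\,]0,1]$, put
$$x_s=v+s(z-v),\qquad z_s=\hat x_s\in U_2,\qquad \phi(s)=D_{j_v}(x_s)=\|x_s\|\,d(v,z_s).$$
We have $\|x_s\|(z_s-v)=s(z-\lambda v)$, where $\lambda=(\|x_s\|-1+s)/s\ge1-a>0$. So $(4)$ gives $\|z_s-v\|\ge sa/2$.

The function $\phi$ is convex and Lipschitz, and $\phi'(s)=(j_{z_s}-j_v)(z-v)$ almost everywhere. By $(9)$ and $(5)$,
$$s\phi'(s)=\phi(s)+d(z_s,v)\ge\phi(s)+\delta\,d(v,z_s)\ge(1+\delta)\phi(s)$$
almost everywhere. Therefore $\phi(s)\le s^{1+\delta}\phi(1)\le s^{1+\delta}a\|j_z-j_v\|$.

Now let $u\in S$ and $\|u-v\|\le ta$, with $0<t\le\tau/2$. Take $s=2t/\tau$ and apply $(7)$ with $z_s$ in place of $z$. We get
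$$\|j_u-j_v\|\le\frac{8\phi(s)}{\tau sa}\le\frac8\tau\Big(\frac{2t}\tau\Big)^{\delta}\|j_z-j_v\|.$$
The selection is injective on $U_3$ by $(6)$. The last estimate and $(8)$ show that it is quasisymmetric there, and in particular continuous. This is true of every selection, and $S$ has no isolated points. Since a selection can be changed at a single point where $J$ is multivalued, $J$ must be single-valued on the interior of $U_3$ in $S$.

$(iii)\to(iv)$. We keep the notation $j_v$ and $d(v,z)$. Let $J$ be single-valued and $\eta$-quasisymmetric on $U(e,2\rho)$. Let $v,z\in U(e,\rho)$ and $a=\|z-v\|>0$.

The Brøndsted-Rockafellar theorem ([3]) says that, if $j$ is an $\epsilon$-subgradient of a continuous convex function at $z$ and $\lambda>0$, then there is a subgradient $j'$ at some point $x$ with $\|x-z\|\le\lambda$ and $\|j'-j\|\le\epsilon/\lambda$. Apply it to the norm, with $j=j_v$, $\epsilon=d(v,z)$ and $\lambda=a/4$. The point $z'=\hat x$ satisfies $\|z'-z\|\le a/2$. Hence $z'\in U(e,2\rho)$ and $\|z-v\|\le2\|z'-v\|$. So
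$$\|j_z-j_v\|\le\eta(2)\|j_{z'}-j_v\|\le\frac{4\eta(2)}{a}\,d(v,z),$$
which is $(3)$.

$(iv)\to(v)$. Let $(iv)$ hold on $U=U(e,\rho)$, with $\rho,\delta\le1$. We first show that
$$j_v(z)<j_v(u)\quad\text{if }u,v,z\in U,\ z\ne v,\ \|u-v\|\le\tfrac{\delta^2}8\|z-v\|.\tag{10}$$
Put $a=\|z-v\|$, $b=\|u-v\|$, $\alpha=\|j_z-j_v\|>0$ and $\beta=\|j_u-j_v\|$. From the identity
$$d(z,u)=d(z,v)+d(v,u)+(j_v-j_z)(u-v),$$
together with $(3)$ and $(5)$, we get
$$\tfrac12\delta a(\beta-\alpha)\le d(z,u)\le a\alpha+b\beta+b\alpha.$$
As $b\le\delta a/4$, this gives $\beta\le7\alpha/\delta$. Then $d(v,u)\le b\beta\le\frac78\delta a\alpha<d(v,z)$, which proves $(10)$.

Put $\theta=\rho/8$ and $\varepsilon=\theta\delta^2/16$. Let $u,z,v,j$ be as in $(v)$, and suppose that $j(z)\ge j(u)$. The point $x=u+\theta(z-u)$ satisfies
$$1\ge\|x\|\ge j(x)\ge j(u)\ge1-\|u-v\|>0.$$
Hence $j(\hat x)\ge j(u)$ and $\|\hat x-x\|\le\|u-v\|\le2\varepsilon$. So $u,v,\hat x\in U$, and
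$$\|\hat x-v\|\ge\theta\|z-u\|-2\|u-v\|\ge\tfrac\theta2\|z-u\|>0.$$
It follows that $\|u-v\|\le\frac{\delta^2}8\|\hat x-v\|$. Now $(10)$ gives $j(\hat x)<j(u)$, a contradiction. $\triangle$

REMARK 1. - Equation $(1)$ is Fan's best approximation problem ([4]). Solving it on a ball through the radial retraction is classical ([10]) and needs no assumption on the norm. Inequality $(2)$ was obtained in [12], building on [11], for $C^{1,1}$ maps in Hilbert spaces.

Conditions $(iii)$-$(v)$ have a precedent in work of Kovalev and Maldonado ([8]), who proved that a convex function on $\mathbf R^n$ has a quasiconformal gradient exactly when its sections are uniformly round. Kovalev ([7]) proved the quasisymmetry of a related class of monotone maps in Hilbert spaces. The chaining which leads to $(8)$ is a standard device in that theory, and differential inequalities like the one for $\phi$ are familiar from the study of Monge-Ampère sections (see [5]). What Theorem 1 adds is the link with $(2)$, and a local form of these equivalences in which no inner product is assumed.

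We now show that an inner product is nevertheless forced to exist. Put $\Delta(x,h)=\|x+h\|+\|x-h\|-2\|x\|$, and note that
$$\Delta(x,h)=D_j(x+h)+D_j(x-h)\qquad(j\in J(x)).$$

**PROPOSITION 1.** - *Let $e\in S$, $e^*\in J(e)$ and $Y=\ker e^*$. Suppose that there are $\rho,c,C>0$ such that*
$$\Delta(e,h)>0\qquad\text{and}\qquad\Delta(e+y,k)\le C\,\Delta(e+y,h)\tag{11}$$
*for all $y,h,k\in Y$ with $\|y\|\le\rho$, $0<\|h\|\le\rho$ and $\|k\|\le c\|h\|$. Then $X$ is isomorphic to a Hilbert space.*

PROOF. Let $E\neq\{0\}$ be a finite-dimensional subspace of $Y$, and put $g(y)=\|e+y\|$ for $y\in E$. Choose a smooth $\omega\ge0$ on $E$, supported in $B_\rho$, with $\omega(0)>0$. The formula
$$Q_E(h)=\int_Eg(y)\,\omega''(y)(h,h)\,dy=\lim_{t\to0}\frac1{t^2}\int_E\Delta(e+y,th)\,\omega(y)\,dy$$
defines a non-negative quadratic form on $E$. By $(11)$, we have $c^2Q_E(k)\le CQ_E(h)$ for all unit vectors $h,k\in E$.

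Suppose that $Q_E(h)=0$ for some $h\ne0$. The distribution $\partial_h^2g$ is a non-negative measure, so it would vanish near $0$. Then $g$ would be affine in the direction $h$ near $0$, contrary to $\Delta(e,th)>0$. Hence, after multiplying $Q_E$ by a positive constant, we have
$$\frac{c^2}C\|h\|^2\le Q_E(h)\le\|h\|^2\qquad(h\in E).$$
Take the pointwise limit of $\sqrt{Q_E}$ along an ultrafilter refining the order filter of the finite-dimensional subspaces of $Y$. It is an equivalent norm on $Y$ which satisfies the parallelogram law. Since $X=Y\oplus\mathbf Re$, the conclusion follows. $\triangle$

**THEOREM 2.** - *If the conditions of Theorem 1 hold at one point $e\in S$, then $X$ is isomorphic to a Hilbert space.*

PROOF. Let $\varepsilon$ be as in $(v)$, $\tau=\varepsilon/16$, $e^*\in J(e)$ and $Y=\ker e^*$. We check $(11)$ with $\rho=\varepsilon/4$, $c=\tau/3$ and $C=4$.

Given $y,h,k$ as in Proposition 1, put $x=e+y$, $v=\hat x$ and $z=\widehat{x+h}$, and let $j\in J(v)$. Then $v\in U(e,\varepsilon/2)$. The norms of $x$ and $x+h$ lie in $[1,2]$, so $e^*(v),e^*(z)\ge\frac12$ and
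$$\|h\|=\Big\|\frac z{e^*(z)}-\frac v{e^*(v)}\Big\|\le6\|z-v\|.$$
Thus $(x+k)/\|x\|$ is within $2\tau\|z-v\|$ of $v$. By $(6)$, we have $D_j(z)>0$ and
$$D_j(x+k)\le4D_j(z)\le4D_j(x+h).$$
Adding the same inequality for $-k$ and $-h$, we obtain $(11)$. $\triangle$

REMARK 2. - By Kwapień's theorem ([9]), a space whose moduli of convexity and smoothness are both of power type $2$ is isomorphic to a Hilbert space. Borchard and Wachsmuth ([2]) reach this conclusion from the local existence of a strongly convex function with Lipschitz derivative. As above, they use second derivatives on finite-dimensional subspaces. Proposition 1 assumes no quadratic bound from either side, only a comparison between directions. Remark 4 shows that this extra generality is needed here.

Let us say that $X$ has *property $(R)$* if Theorem 7 of [12] holds in $X$. That is, for each $\rho>0$, every $C^{1,1}$ map $f:B_\rho\to X$ with $f(0)\ne0$ has a strict point in $B_r$ for all sufficiently small $r>0$.

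**THEOREM 3.** - *The following are equivalent:*

*$(a)$ $X$ has property $(R)$;*

*$(b)$ the statement defining $(R)$ holds for all Lipschitz maps;*

*$(c)$ $X$ is smooth and $J$ is locally quasisymmetric on $S$;*

*$(d)$ $X^*$ has property $(R)$.*

*Moreover, $X$ has an equivalent norm with property $(R)$ if and only if it is isomorphic to a Hilbert space.*

PROOF. Replacing $f$ by $x\mapsto f(mx)/m$, with $m=\|f(0)\|$, we reduce to $f(0)\in S$. So $(a)$, $(b)$ and $(c)$ are equivalent by Theorem 1. The last assertion follows from Theorem 2 and from the fact that $J$ is an isometry on the sphere of a Hilbert space.

Assume $(a)$. Then $X$ is reflexive and smooth, and it is strictly convex by $(6)$. So $J$ is a bijection of $S$ onto the dual sphere, and $J^{-1}$ is the duality map of $X^*$.

This inverse is continuous. Indeed, given $e\in S$ and $\rho>0$, take $\tau$ as in $(7)$ and $u\in S$ with $0<\|u-e\|\le\tau\rho$. Then $\|j_z-j_e\|\ge\frac\tau2\|j_u-j_e\|>0$ for every $z\in S$ with $\|z-e\|\ge\rho$.

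Hence $J$ carries neighbourhoods to neighbourhoods. Inequality $(3)$ for $J^{-1}$ is inequality $(3)$ for $J$ with $v$ and $z$ interchanged. So $X^*$ satisfies $(iv)$ at every point, and $(d)$ holds. Conversely, $(d)$ makes $X$ reflexive, and the same argument gives $(R)$ for $X^{**}=X$. $\triangle$

REMARK 3. - The strictness of $(2)$ is essential. Let $X=C[0,1]$, let $f$ be continuous with $\|f(0)\|=1$, and put $x^*=r\max\{-1,\min\{1,2f(0)\}\}$. For small $r$ and all $x\in B_r$, we have $\|f(x)-x^*-f(0)\|<\frac14$. So $|f(x)-x^*|$ is largest at a point where $|f(0)|>\frac12$. There $x^*=r\operatorname{sgn}f(0)$, and $f(x)-x^*$ has the same sign. Hence $\|f(x)-x^*\|\le\|f(x)-y\|$ for all $x,y\in B_r$.

The map built in the proof of Theorem 1 has no strict point along a sequence of radii. Outside the isomorphs of Hilbert spaces, much simpler maps fail for all radii below $\|f(0)\|$.

**THEOREM 4.** - *Assume that $X$ is not isomorphic to a Hilbert space, and let $L>0$. Then there are $u\in S$, $\varphi\in X^*$ and $w\in X$, with $\varphi(u)=0$ and $\|\varphi\|\|w\|<L$, such that the map*
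$$f(x)=u+\varphi(x)w$$
*has no strict point in $B_r$ for any $r\in\,]0,1[$.*

PROOF. For any such map and any $r\in\,]0,1[$, the point $ru$ solves $(1)$. If $X$ is not strictly convex, choose $u\in S$ and $h\ne0$ with $u\pm h\in S$, and take $\varphi=0$. Then $ru+\min\{r,1-r\}h$ is a second solution of $(1)$, so there is no strict point.

Now let $X$ be strictly convex, and suppose that the conclusion is false. Consider the complete metric space
$$M=\{(u,\varphi,w)\in S\times X^*\times X:\varphi(u)=0\}.$$
If the map associated with $(u,\varphi,w)$ has a strict point in $B_r$, with $r<1$, that point is $ru$. With $s=r/(1-r)$, inequality $(2)$ then gives
$$\|u+s\varphi(z)w\|\le\|u+s\varphi(z)w-s(z-u)\|\qquad(z\in B_1).\tag{12}$$
Replacing $z$ by points of the segment $[u,z]$, we see that $(12)$ persists for all smaller $s>0$.

Let $F_n$ be the closed subset of $M$ on which $(12)$ holds for all $s\in\,]0,1/n]$. These sets cover the non-empty open set where $\|\varphi\|\|w\|<L$. By Baire's theorem, there are $n$, $\gamma>0$ and $(e,\varphi_0,w_0)\in M$ such that $F_n$ contains every point of $M$ whose coordinates are within $2\gamma$ of $e$, $\varphi_0$, $w_0$ respectively. Fix $e^*\in J(e)$, put $Y=\ker e^*$, and write $w_0=\mu e+w_1$ with $w_1\in Y$.

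Let $\sigma>0$ be small. Take $y,h,k\in Y$ with $\|y\|\le\sigma$, $0<\|h\|\le\sigma$ and $\|k\|\le\sigma\|h\|$. The projection $P$ onto $Y$ along $e$ has norm at most $2$. So, for $h^*\in J(h)$, one of the functionals $\psi=\varphi_0\pm\frac\gamma2h^*\circ P$ satisfies
$$\psi(e)=0,\qquad\|\psi-\varphi_0\|\le\gamma,\qquad|\psi(h)|\ge\tfrac\gamma2\|h\|.$$
Put
$$x=e+y,\qquad m=h-\psi(h)w_1,\qquad b=\sigma(m+k),\qquad\alpha=\frac1{\|x+b\|},\qquad\beta=\frac1{\|x+h\|},$$
and
$$u=\alpha(x+b),\qquad z=\beta(x+h),\qquad s=\frac{\sigma\alpha}{\beta-\sigma\alpha},$$
$$\varphi=\psi-\psi(y+b)e^*,\qquad w=\mu x+\frac{\psi(h)w_1-k}{\psi(h-b)}.$$
Uniformly in $y,h,k$, both $\|b\|$ and $\|k\|$ are $O(\sigma|\psi(h)|)$. Hence $u-e$, $\varphi-\psi$, $w-w_0$ and $s$ are all $O(\sigma)$. Also, $\varphi(u)=0$ and $\varphi(z)=\beta\psi(h-b)$.

We can therefore fix $\sigma$, independently of $y,h,k$, so that
$$(u,\varphi,w)\in F_n,\qquad0<s\le\tfrac1n,\qquad\beta\le2\alpha,\qquad\lambda:=\tfrac1\sigma-1+\mu\psi(h-b)>0.$$
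Since $(1+s)\alpha=s\beta/\sigma$, direct substitution gives
$$p:=(1+s)u-sz+s\varphi(z)w=s\beta\lambda\,x.$$
Inequality $(12)$ reads $\|p+s(z-u)\|\le\|p\|$. For $j\in J(x)=J(p)$, this implies $j(z)\le j(u)$, that is, $D_j(u)\le D_j(z)$. Thus
$$D_j(x+\sigma(m+k))\le2D_j(x+h).$$
The same argument for $-h$, with the same $\psi$ and $k$, gives
$$D_j(x+\sigma(-m+k))\le2D_j(x-h).$$
By convexity, $D_j(x+\sigma k)\le\Delta(x,h)$. Adding the inequality for $-k$, we get $\Delta(x,\sigma k)\le2\Delta(x,h)$.

Finally, $\Delta(e,h)>0$ by strict convexity. So Proposition 1 applies with $\rho=\sigma$, $c=\sigma^2$ and $C=2$, and $X$ is isomorphic to a Hilbert space. This is a contradiction. $\triangle$

Property $(R)$ depends on the norm even in finite dimension, as the next result shows.

**THEOREM 5.** - *For $1\le p\le\infty$, a space $L^p(\mu)$ of dimension at least $2$ has property $(R)$ if and only if either $p=2$, or $1<p<\infty$ and its dimension is $2$.*

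*For every Hilbert space $H\ne\{0\}$ and every $1<p<\infty$, the space $\mathbf R\times H$ with unit ball $\{(t,y):t^2+\|y\|^p\le1\}$ has property $(R)$.*

PROOF. For $p=1$ and $p=\infty$, the space $L^p(\mu)$ is not strictly convex, so $(R)$ fails. If $1<p<\infty$ and the dimension is at least $3$, it contains $\ell_p^3$ isometrically. In that subspace, take $e=2^{-1/p}(1,1,0)$, $h=(1,-1,0)$ and $k=(0,0,1)$. The norming functional of $e$ vanishes at $h$ and $k$. As $s\to0^+$, the quantities $\Delta(e,sh)$ and $\Delta(e,sk)$ have exact orders $s^2$ and $s^p$. The proof of Theorem 2 shows that $(R)$ implies $(11)$, and this forces $p=2$.

For the positive assertions, consider $\mathbf R\times H$ with unit ball $\{F\le1\}$, where
$$F(t,y)=|t|^q+\|y\|^p,\qquad1<p,q<\infty,$$
and either $q=2$ or $H=\mathbf R$. This space is smooth and strictly convex. For $v\in S$, we have $j_v=\widehat{F'(v)}$ and $\|F'(v)\|=F'(v)(v)\in[1,p+q]$. So, by $(4)$, condition $(iv)$ holds at $e=(t_0,y_0)$ as soon as
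$$G(v,z):=F(z)-F(v)-F'(v)(z-v)\ge c\,\|z-v\|\,\|F'(z)-F'(v)\|\tag{13}$$
for some $c>0$ and all $v,z\in S$ near $e$.

If $y_0\ne0$, and either $t_0\ne0$ or $q=2$, then $F$ is $C^2$ near $e$ with a bounded and coercive second derivative. This gives $(13)$.

Let $y_0=0$. Take distinct $v=(t,y)$ and $z=(t',y')$ in $S$ near $e$, and put $m=\max\{\|y\|,\|y'\|\}$. Since $|t|=(1-\|y\|^p)^{1/q}$ on $S$, we have $|t-t'|\le Cm^{p-1}\|y-y'\|$. Together with the standard estimates for the function $\|y\|^p$, this gives
$$\|z-v\|\le C\|y-y'\|,\qquad\|F'(z)-F'(v)\|\le Cm^{p-2}\|y-y'\|,\qquad G(v,z)\ge C^{-1}m^{p-2}\|y-y'\|^2,$$
with $C$ independent of $v,z$. Again $(13)$ follows.

In the remaining case, $t_0=0$ and $H=\mathbf R$, and we interchange the two variables. $\triangle$

REMARK 4. - In Theorem 3, "quasisymmetric" cannot be replaced by "bi-Lipschitz". In the second example of Theorem 5, near $(1,0)$, the map $J$ is not Lipschitz if $p<2$, and its inverse is not Lipschitz if $p>2$.

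There is even a normed plane with property $(R)$ whose unit circle has zero curvature almost everywhere. By [1], there is an increasing quasisymmetric $\vartheta:\mathbf R\to\mathbf R$ with $\vartheta(s+\pi)=\vartheta(s)+\pi$ and $\vartheta'=0$ almost everywhere. The curve $s\mapsto\int_0^s(\cos\vartheta,\sin\vartheta)$ is a translate of the unit circle of a norm. For this norm, $J$ coincides locally with $\vartheta$ up to bi-Lipschitz changes of variable.

Our last result concerns the size of the admissible radii.

**THEOREM 6.** - *For $C>0$, consider the following assertion:*

*$(P_C)$ for all $r>0$ and $L\ge0$, every $L$-Lipschitz map $f:B_r\to X$ with $\|f(0)\|\ge\max\{CL,1+L\}\,r$ has a strict point in $B_r$.*

*Every Hilbert space satisfies $(P_3)$, and no space $X$ satisfies $(P_C)$ with $C<3$. If $\dim X\ge3$ and $X$ satisfies $(P_3)$, then its norm comes from an inner product.*

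PROOF. Let $X$ be a Hilbert space and let $f$ be as in $(P_3)$. By scaling, assume $r=1$. On $B_1$ we have $\|f\|\ge m:=\max\{2L,1\}$. As $\widehat{f(x)}$ is the metric projection of $f(x)/m$ onto $B_1$, the map $x\mapsto\widehat{f(x)}$ is $\frac12$-Lipschitz. Its fixed point $u\in S$ satisfies $f(u)=\lambda u$ with $\lambda\ge m$, and so it solves $(1)$.

Let $x=u+h\in B_1$ with $h\ne0$, and put $k=f(x)-f(u)$. Since $-2\langle u,h\rangle\ge\|h\|^2$, we have
$$\|f(x)-x\|^2-\|f(x)-u\|^2=\|h\|^2-2(\lambda-1)\langle u,h\rangle-2\langle k,h\rangle\ge(\lambda-2L)\|h\|^2\ge0.$$
Suppose that the left side vanishes. Then $\lambda=2L>0$ and $k=Lh$. From $\|f(0)\|\ge3L$ and $\|f(0)-2Lu\|\le L$, we get $f(0)=3Lu$. But then $\|f(x)-f(0)\|=L\|h-u\|>L\ge L\|x\|$, which is impossible. So $(2)$ holds.

Now let $X$ be any space satisfying $(P_C)$. Testing on constant maps, as in the proof of Theorem 4, shows that $X$ is strictly convex. Let $v,w\in S$ and $j\in J(v)$ with $j(w)=0$, and put $\kappa=\operatorname{dist}(w,\mathbf Rv)\in\,]0,1]$. We claim that
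$$C\ge1+\frac2\kappa.\tag{14}$$

For $\tau\in\,]0,1[$, the line $(1-\tau)v+\mathbf Rw$ meets $S$ in two points $u,z$. Label them so that $u$ is not farther than $z$ from $(1-\tau)v$. By strict convexity, $\ell=\|z-u\|$ tends to $0$ with $\tau$, and we may assume $\ell<\frac12$. There is $y\in\mathbf Rv$ with $\|u-y\|\le\kappa\ell/2$. For $t>0$, put $L=1+t\kappa/2$, so that
$$\|z+ty-(1+t)u\|\le L\ell.$$

Define an $L$-Lipschitz curve $\gamma:[0,+\infty[\,\to X$ as follows. On $[0,\ell]$ it goes affinely from $(1+t)u$ to $z+ty$, and on $[\ell,2\ell]$ it goes affinely back. For $s\ge2\ell$, put $\gamma(s)=(1+t+L(s-2\ell))u$.

The map $f(x)=\gamma(\|x-u\|)$ is $L$-Lipschitz, and $u$ solves $(1)$ in $B_1$. Since $j(z)=j(u)$, we have
$$\|f(z)-z\|=t\|y\|=|j(ty+z-u)|\le\|f(z)-u\|.$$
So $f$ has no strict point in $B_1$, and $(P_C)$ forces
$$\|f(0)\|=1+t+L(1-2\ell)<\max\{CL,1+L\}.$$
Dividing by $L$, and letting first $t\to+\infty$ and then $\tau\to0$, we obtain $(14)$.

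In particular, $C\ge3$. If $C=3$, then $\kappa=1$ for all $v,w$ as above. This means that, whenever $\|v+sw\|\ge\|v\|$ for all real $s$, also $\|w+sv\|\ge\|w\|$ for all real $s$. In other words, Birkhoff orthogonality is symmetric. By a theorem of James ([6]), a normed space of dimension at least $3$ with this property is an inner product space. $\triangle$

REMARK 5. - The first assertion of Theorem 6 contains Theorem 6 of [12] and needs no differentiability. Indeed, let $\theta$ and $\eta$ be the Lipschitz constants of $f$ and of $x\mapsto x-f(x)$, as in that paper. Its hypotheses imply
$$2(\eta+\theta)r\le\|f(0)-f'(0)^*y\|\qquad(y\in B_r).$$
Taking $y=0$ gives $\|f(0)\|\ge2r$. Taking then $y=r\widehat{f(0)}$ gives
$$\|f(0)\|\ge(1+\eta+2\theta)r\ge\max\{3\theta,1+\theta\}\,r.$$

&nbsp;
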